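# Learning Stochastic Transducers from Unaligned Pairs under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification in the limit describes what a transducer learning algorithm does once its training set contains the right examples. It does not describe the behavior on a moderate number of random examples, or on examples with errors. Learning to produce entire outputs from such data is cryptographically hard. This paper shows that learning up to a small loss *per symbol* is possible for every finite-state transducer, and determines the rate. The learner is incremental, uses no alignments, and only counts co-occurrences of substrings. On any sequence of $T$ pairs of size at most $m$, its logarithmic loss exceeds that of the best weighted transducer with $n$ states by $O(\log(nm)/\log T)$ bits per symbol. Any fixed accuracy is therefore reached with polynomial time and data. The result covers unknown edit errors in both strings, and extends to synchronous grammars. The rate is optimal for statistical query algorithms and, under a standard hypothesis on noisy parities, for all polynomial-time algorithms. Finally, on every leveled state graph with randomly chosen outputs, entire outputs can be learnt in polynomial time under every input distribution.

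## I. INTRODUCTION

Many tasks in Pattern Recognition and language processing require a string as an answer, rather than a class label. Oncina, García and Vidal [1] proposed to treat such tasks by learning a transducer from input-output pairs. Their algorithm, OSTIA, recovers a total subsequential function from any error-free training set that includes a representative sample. They regarded the behavior on finite random data as the question of greater practical interest, and studied it experimentally. They also asked for learning methods that are incremental, that produce stochastic models, and that learn an error model along with the transducer.

These requests have been met only separately, or without guarantees. Later exact methods use a description of the domain [2] or queries [3]. Stochastic transducers are usually trained by Expectation-Maximization [4], which may stop at a local optimum, or from alignments supplied by another system [5]. Spectral methods can handle unaligned pairs [6], but their guarantees concern data generated by the model. Positive results for typical automata [7], [8] use randomly generated input symbols. There are good reasons for such restrictions. Deterministic automata, which are transducers with a single output bit, are cryptographically hard to learn from random examples [9]. Related hardness results hold for probabilistic automata [10], [11].

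A different line of work measures the loss per symbol. Ziv and Lempel [12], and Feder, Merhav and Gutman [13], compete in this sense with every finite-state machine on an individual sequence. The closest work to ours is that of Sharan, Kakade, Liang and Valiant [14]. They show that the last $O(\log n/\varepsilon)$ symbols suffice to predict any hidden Markov model with $n$ states to within $\varepsilon$ per symbol, and they give a corresponding conditional lower bound. These methods depend on knowing where the relevant context lies. In a transduction it lies at an unknown place in the input, which is itself a function of the unknown machine. In a grammar it may also lie far back in the output.

In this paper we show that this place need not be found. The results are as follows.

1. Let $T\ge (nm)^{C/\varepsilon}$. On *every* sequence of $T$ pairs of size at most $m$, a counting algorithm comes within $\varepsilon$ bits per symbol of *every* weighted transducer with $n$ states. The same holds for weighted synchronous grammars of bounded fan-out, and in particular for stochastic context-free grammars (Section V).
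2. Suppose the pairs come from a subsequential function, total or partial, with a fraction $\eta$ of adversarial edit errors in inputs and outputs. Then the algorithm makes $\varepsilon+O(\eta\log(1/\eta))$ mistakes per symbol in predicting the next output symbol (Section V).
3. The exponent $1/\varepsilon$ cannot be improved, even for error-free subsequential functions with known alignments. This is unconditional for statistical query algorithms and conditional in general (Section VI).
4. If the outputs on the edges are random, entire outputs can be learnt on every leveled state graph and under every input distribution (Section VII).

Several ingredients are borrowed. Cutting a run into long phrases, so that naming the states becomes cheap, goes back to [12]. Choosing a source position uniformly is the idea of IBM Model 1 [15]. Phrase pairs [16], substring co-occurrences [17] and counts over all possible tree fragments [18] have been used in practice. What is new, to our knowledge, is that raw co-occurrence counts compete with every transducer and every such grammar on arbitrary data. Each pair contributes only polynomially many spurious co-occurrences. They cost $O(\log m)$ bits per phrase, however long the phrases are.

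It should be stressed that results 1 and 2 concern the prediction of each output symbol from the input and the correct preceding output. This is the setting of perplexity, and of interactive translation [19], where a user corrects the first wrong symbol and the system continues. By [9], an efficient worst-case guarantee for entire outputs is not to be expected.

## II. MATHEMATICAL BACKGROUND AND NOTATION

Let $X$ and $Y$ be disjoint finite alphabets and let $\sigma=|X|+|Y|+2$. The empty string is $\lambda$, and the extra symbol $\dashv$ marks the end of an output. A *factor* is a contiguous substring. The *size* of a pair $(x,y)\in X^*\times Y^*$ is $|x|+|y|+1$. Logarithms are binary. Constants may depend on $\sigma$ and on the fan-out defined below, but on no other feature of a model.

A *weighted transducer* has a finite set of states, an initial state, nonnegative final weights, and edges with nonnegative weights. Each edge reads one symbol of $X$, writes one symbol of $Y$, or is *silent*. Longer labels can be spelled out through additional states. The weight of a path is the product of its edge weights and its final weight. Let $w(x,y)$ be the total weight of the paths from the initial state that read $x$ and write $y$. We put

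$$Z(x)=\sum_y w(x,y),\qquad P(y\mid x)=w(x,y)/Z(x),\tag{1}$$

with $P(y\mid x)=0$ unless $0<Z(x)<\infty$. This includes conditional, joint and globally normalized stochastic transducers.

A *subsequential transducer* is deterministic on its input and carries an output string on each edge and each final state [1]. Its *size* is the number of its states and edges plus the total length of these strings.

A *weighted grammar of fan-out* $k\ge2$ is a multiple context-free grammar [20] in binary normal form, with nonnegative rule weights. Each nonterminal derives $k$-tuples of strings, and there are two kinds of rules:

- A *terminal rule* yields a tuple containing exactly one symbol in all.
- A *binary rule* $A\to g(B,C)$ concatenates the $2k$ components derived from $B$ and $C$ into $k$ components. The arrangement $g$ is fixed and uses each component exactly once.

Here $w(x,y)$ is the total weight of the derivations of $(x,y,\lambda,\ldots,\lambda)$ from the start symbol, and $P$ is again given by (1). Fan-out 2 includes inversion transduction grammars [21]. With $x=\lambda$, it includes stochastic context-free grammars in Chomsky normal form.

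*Example 1:* Let $Y=\{a':a\in X\}$ and $g((u_1,v_1),(u_2,v_2))=(u_1u_2,\,v_2v_1)$. The rules $I_a\to(a,\lambda)$, $O_a\to(\lambda,a')$, $S\to g(I_a,O_a)$ and $S\to g(S,S)$ realize string reversal. This is the non-subsequential task considered in [1].

Learning proceeds in rounds $t=1,\ldots,T$. The learner receives $x_t$, proposes a distribution $P_t(\cdot\mid x_t)$, and then receives $y_t$. Nothing is assumed about the origin of the pairs. Let $m\ge2$ bound their sizes and let $L$ be the sum of their sizes. The *losses* of the learner and of a model $P$ are

$$\Lambda=\sum_t\log\frac1{P_t(y_t\mid x_t)},\qquad \Lambda_P=\sum_t\log\frac1{P(y_t\mid x_t)}.$$

The learner predicts each symbol of $y_t{\dashv}$ by the most probable continuation of the correct prefix. When it makes a *mistake*, the true symbol has conditional probability at most $1/2$. Hence **the number of mistakes is at most $\Lambda$.**

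## III. PHRASE DECOMPOSITIONS

The algorithm has one parameter, an integer $r\ge1$ called the *order*.

**Definition 1.** A *context* for $(x,z)\in X^*\times Y^*$ is an $r$-tuple of strings, each a factor of $x$ or of $z$. The set of these contexts is $\mathcal C(x,z)$. A *phrase* is a pair $(c,v)$ of a context and a nonempty string. Its *length* is the total length of its $r+1$ strings. It *occurs* in $(x,y)$ if $y{\dashv}=zvz'$ for some $z,z'$ with $c\in\mathcal C(x,z)$.

**Definition 2.** A *parse* of $(x,y)$ is a sequence of phrases $(c_1,v_1),\ldots,(c_K,v_K)$ with $v_1\cdots v_K=y{\dashv}$ and $c_i\in\mathcal C(x,v_1\cdots v_{i-1})$. A *table* is a function $\theta(v\mid c)\ge0$ with $\sum_v\theta(v\mid c)\le1$ for every $c$. The *cost* of the parse is $\sum_i\log(1/\theta(v_i\mid c_i))$.

*Example 2:* For $r=1$, a parse of (MCMXCIV, 1994) is (MCM, 19), (XCIV, 94), $(\lambda,\dashv)$. The phrase (MCM, 94) also occurs in this pair. The learner will not try to tell it from the meaningful ones.

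A table has neither states nor alignments. Nevertheless, tables with long phrases come close to every model of Section II.

**Lemma 1.** Let $P$ be given by a weighted transducer with $n$ states, with $r=1$, or by a weighted grammar of fan-out $k$ with $n$ nonterminals, with $r=2k$. For every integer $W\ge1$ there is a table with the following property. Each pair of size $s$ with $P(y\mid x)>0$ has a parse into $O(1+s/W)$ phrases of length at most $2W$, whose cost is at most

$$\log\frac1{P(y\mid x)}+O\big((1+s/W)\log(2nW)\big).$$

*Proof for transducers.* Cut a path for $(x,y)$ after every $W$-th non-silent edge and after its last non-silent edge. This gives $K=\lceil (s-1)/W\rceil$ *segments*, each ending in a non-silent edge, and a silent tail. The *type* $\kappa=(p,q,u,j)$ of a segment consists of its end states, its input and the length of its output.

Let $M_\kappa(v)$ be the total weight of all segments of type $\kappa$ with output $v$, and let $Z_\kappa=\sum_vM_\kappa(v)$. Put $\theta_\kappa=M_\kappa/Z_\kappa$ if $0<Z_\kappa<\infty$, and $\theta_\kappa=0$ otherwise.

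The *skeleton* of the path is its sequence of types $\kappa_1,\ldots,\kappa_K$. Given $(x,y)$, it is determined by the last state and the output length of each segment. So there are at most $(n(W+1))^K$ skeletons. A skeleton also fixes the factorization $y=v_1\cdots v_K$.

Let $\omega$ be the total weight of the silent tails that can follow the skeleton, including final weights. The paths with this skeleton and output $y$ have weight $\omega\prod_iM_{\kappa_i}(v_i)$. Those with this skeleton and any output have weight $\omega\prod_iZ_{\kappa_i}$. The latter is at most $Z(x)$, because they all read $x$. For the skeleton that contributes most to $w(x,y)$, we conclude that

$$\prod_i\theta_{\kappa_i}(v_i)\ \ge\ P(y\mid x)\,(n(W+1))^{-K}.$$

Define $\theta(\dashv\mid u)=1/2$ and, for nonempty $v\in Y^*$,

$$\theta(v\mid u)=\frac1{2n^2W}\sum_{p,q}\sum_{j=1}^W\theta_{(p,q,u,j)}(v).$$

This is a table, and it does not depend on the pair. Discard the segments with empty output, whose factors in the product above equal 1. The remaining segments, followed by $(\lambda,\dashv)$, form the required parse.

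*Proof for grammars.* We first cut a derivation tree into connected *pieces*. A *hole* of a piece is a place where a lower piece is attached. Call a node *heavy* if more than $W$ leaves lie below it. If the root is not heavy, the tree is a single piece. Otherwise we proceed as follows.

- A heavy node with no heavy child forms a piece with all its descendants. There are at most $s/W$ such pieces, each with at most $2W$ leaves and no hole.
- A heavy node with two heavy children forms a piece by itself. There are at most $s/W$ such pieces, and they have no leaves.
- The other heavy nodes form at most $2s/W$ chains. Attach to each node its non-heavy subtree, and cut a chain whenever at least $W$ leaves have been collected. This gives at most $3s/W$ pieces, each with at most $2W$ leaves and one hole.

Thus there are at most $K=1+5s/W$ pieces, and a piece with leaves has at most one hole.

The *template* of a piece is the tuple it derives when the components coming from its holes are kept as variables. The terminals of a template form at most $2k$ maximal runs. Each run is a factor of $x$ (an *input run*) or of $y$ (an *output run*).

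The *shape* of a piece consists of its root and hole nonterminals and its template, with each run replaced by its kind and its length. There are $(2nW)^{O(1)}$ shapes. The *type* $\kappa$ is the shape together with the input runs. Let $M_\kappa(\mathbf v)$ be the total weight of the partial derivations of type $\kappa$ whose output runs are $\mathbf v$. Define $Z_\kappa$ and $\theta_\kappa$ as before.

The *skeleton* is now the tree of shapes. It can be specified by listing the shapes in preorder, so there are $(2nW)^{O(K)}$ skeletons. A skeleton fixes the position of every run in the two strings. Together with $(x,y)$, it therefore fixes all the types $\kappa_i$ and all the tuples $\mathbf v_i$.

Gluing any partial derivations of these types gives a derivation with input $x$. Different choices give different derivations. Indeed, the skeleton fixes the set of positions below each cut node, and no two nodes of a derivation have the same set of positions below them. Hence $\prod_iZ_{\kappa_i}\le Z(x)$. Also, $w(x,y)$ is at most the sum of $\prod_iM_{\kappa_i}(\mathbf v_i)$ over all skeletons. So some skeleton satisfies

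$$\prod_i\theta_{\kappa_i}(\mathbf v_i)\ \ge\ P(y\mid x)\,(2nW)^{-O(K)}.$$

Expand each $\theta_{\kappa_i}(\mathbf v_i)$ by the chain rule, taking its output runs in the order in which they appear in $y$. Each factor is the probability of one run under a distribution that is determined by two things:

- a context, consisting of the input runs and the earlier output runs of that piece, padded with copies of $\lambda$;
- a *label*, consisting of the shape, the order of its output runs and the index of the current run.

There are $(2nW)^{O(1)}$ labels. Let $\theta(\cdot\mid c)$ give mass $1/2$ to $\dashv$ and divide the other half equally among the distributions of all labels. A label incompatible with $c$ contributes zero. The output runs of all pieces, read from left to right and followed by $\dashv$, form a parse with at most $2kK+1$ phrases. Averaging over labels adds $O(\log(2nW))$ to the cost of each phrase. □

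## IV. THE LEARNING ALGORITHM

For each phrase, the algorithm keeps the number $N(c,v)$ of past pairs in which it occurs. Let $N(c)=\sum_vN(c,v)$, and let $U$ be the uniform distribution on the single symbols of $Y\cup\{\dashv\}$. Define

$$Q(v\mid x,z)=\frac12\,U(v)+\frac1{2\,|\mathcal C(x,z)|}\sum_{c\in\mathcal C(x,z)}\frac{N(c,v)}{N(c)},\tag{2}$$

where $N(c,v)/N(c)$ is replaced by $U(v)$ if $N(c)=0$. The whole procedure is shown in Fig. 1.

```
Algorithm COUNT(r)
N(c,v) := 0 for all phrases (c,v)
for t = 1, 2, ... do
    receive x
    let P_t( . | x) be the distribution of the following output:
        z := λ
        repeat draw v from Q( . | x,z); z := zv until z ends with ⊣
    receive y
    for every phrase (c,v) that occurs in (x,y) do N(c,v) := N(c,v) + 1
end for
```

Fig. 1. The learning algorithm.

The two strings of a pair have at most $m^2$ distinct factors. Thus $|\mathcal C(x,z)|\le m^{2r}$ for every prefix $z$ of $y$, and at most $m^{2r+2}$ phrases occur in the pair.

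The probabilities are computed by dynamic programming. Let $F(j)$ be the probability of generating the first $j$ symbols of $y{\dashv}$ with a phrase boundary after them. Then $F(j)$ is a sum over the position of the preceding boundary. The probability of a prefix is obtained in the same way, with the last phrase allowed to extend beyond it. The required sums of counts are stored in a trie. Each round therefore takes $m^{O(r)}$ arithmetic operations, regardless of the number of states and of the desired accuracy.

## V. LEARNING FROM ARBITRARY SEQUENCES OF PAIRS

We first compare the algorithm with any table and any parses, both chosen with hindsight. Call a phrase of a parse *new* if it does not belong to the chosen parse of an earlier pair.

**Theorem 1.** Choose a table $\theta$ and a parse of each of the $T$ pairs. Suppose the parses have $K$ phrases and cost $\Gamma$ in all, and their new phrases write $\nu$ symbols in all. Then COUNT($r$) satisfies

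$$\Lambda\ \le\ \Gamma+(4r+7)\,K\log m+\nu\log(2\sigma).$$

*Proof.* We may assume that $\Gamma$ is finite. We bound $P_t(y_t\mid x_t)$ from below by one way of generating $y_t$. It follows the chosen parse, except that new phrases are spelled out symbol by symbol. By (2), the spelled symbols contribute at most $\nu\log(2\sigma)$.

Let $D(c)$ be the final value of $N(c)$. Let $a(c,v)$ be the number of uses of $(c,v)$ in the parses, and number these uses in order. Suppose the $i$-th use lies in the $j$-th pair whose parse uses $(c,v)$. A parse has at most $m$ phrases, so $i\le mj\le mD(c)$.

If this use is not new, then $j\ge2$, and at that time $N(c,v)\ge j-1\ge i/(2m)$. By (2), the use contributes at most

$$\log\frac{4m^{2r+1}D(c)}{i}.$$

This quantity is nonnegative for new uses too, so we may sum it over all uses. Write $a=a(c,v)$. Since $a!\ge(a/e)^a$, the sum is at most

$$K\log(4e\,m^{2r+1})+\sum_{c,v}a\log\frac{D(c)}a ,$$

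where only phrases with $a>0$ are included. By concavity of the logarithm,

$$\sum_{c,v}a\log\frac{D(c)}a=\Gamma+\sum_{c,v}a\log\frac{D(c)\,\theta(v\mid c)}a\ \le\ \Gamma+K\log\frac{\sum_cD(c)}K .$$

Each pair increases at most $m^{2r+2}$ counters, so $\sum_cD(c)\le Tm^{2r+2}$. Since $K\ge T$, the last logarithm is at most $(2r+2)\log m$. Finally, $4e\le m^4$. □

**Theorem 2.** Let $P$, $n$ and $r$ be as in Lemma 1. On every sequence of $T\ge2$ pairs, COUNT($r$) satisfies

$$\Lambda\ \le\ \Lambda_P+O\Big(\Big(T+\frac L{\log T}\Big)\log(nm)\Big).$$

*Proof.* We may assume that $\Lambda_P$ is finite. For $1\le W\le m$, take the table and the parses of Lemma 1. Written with separators, a phrase of length at most $2W$ is a string of at most $2W+r$ symbols over an alphabet of size $\sigma$. So there are fewer than $\sigma^{2W+r+1}$ such phrases. Each is new in at most one pair, whence $\nu\le m\sigma^{2W+r+1}$. Theorem 1 gives

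$$\Lambda\le\Lambda_P+O\big((T+L/W)\log(nm)\big)+O(m\sigma^{2W}).\tag{3}$$

If $T<(m\sigma)^4$, the theorem follows from the bound $\Lambda\le L\log(2\sigma)$, obtained by spelling out every output. Otherwise let

$$W_0=\lfloor\log T/(4\log\sigma)\rfloor\ge1$$

and take $W=\min(W_0,m)$. The last term of (3) is then $O(T^{3/4})$. Moreover, $L/W$ is either $O(L/\log T)$ or at most $T$. □

The term $T\log(nm)$ matters only when the pairs are shorter than $\log T$. Such pairs are few enough to be tabulated, which gives our main statement.

**Corollary 1.** Given $T$, there is an incremental learner that uses $m^{O(r)}$ arithmetic operations per pair and has the following property. If $T\ge(m\sigma)^4$, then for every sequence of $T$ pairs and every $P$ as in Lemma 1,

$$\Lambda\le\Lambda_P+O\Big(L\,\frac{\log(nm)}{\log T}\Big).$$

In particular, there is a constant $C$ such that $\Lambda\le\Lambda_P+\varepsilon L$ whenever $0<\varepsilon\le1$ and $T\ge(nm)^{C/\varepsilon}$.

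*Proof.* Call a pair *short* if its size is at most $W_0$, and *long* otherwise. For each $x$ with $|x|<W_0$, the learner first draws either an output that makes the pair short, or an *escape*. It does so by Laplace's add-one rule, kept separately for each $x$. After an escape, and for all other inputs, it uses COUNT($r$), trained on the long pairs only. We bound the probability of a short pair by its direct draw.

On $q$ outcomes, Laplace's rule loses at most $q\log(T+1)$ bits against any fixed distribution. Summed over all $x$, this is $O(\sigma^{W_0}\log T)=O(T^{1/4}\log T)$. Compare the rule with the assignment that gives mass $1/(W_0+1)$ to the escape and mass $P(y\mid x)W_0/(W_0+1)$ to each short output $y$. This adds at most $2/W_0$ bits for each short pair.

There are at most $L/W_0$ long pairs. If there are any, then $W_0<m$, and each escape adds at most $\log m$ bits. Now apply (3) to the long pairs with $W=W_0$. All the additional terms are $O(L\log(nm)/\log T)$, since $L\ge T$. □

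Thus the perplexity per symbol is within a factor $2^\varepsilon$ of that of the best model. No model has to be correct for this to hold. In particular, the learner need not be told anything about the errors in its data.

**Corollary 2.** Let $f$ be a total or partial function realized by a subsequential transducer of size $n$. Suppose each training pair is obtained from some pair $(x',f(x'))$ by insertions, deletions and substitutions in either string. Suppose there are at most $\eta L$ edits in all, where $0\le\eta\le1/2$. If $T\ge(nm)^{C/\varepsilon}$ for a suitable constant $C$, the learner of Corollary 1 makes at most

$$\big(\varepsilon+O(\eta\log(1/\eta))\big)\,L$$

mistakes. For $\eta=0$ the bound is $\varepsilon L$.

*Proof.* Expand the transducer into a machine with $O(n)$ states. Its *regular moves* read one symbol, write one symbol, pass silently to the final output, or stop. Give each regular move weight $1-\eta$. Add the following *faulty moves*, each of weight $\eta/\sigma$:

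- skip the next input symbol;
- act as if some $a\in X$ had been read, without reading it;
- write an additional symbol $b\in Y$;
- omit the symbol that is due to be written.

No input may be read or skipped after passing to the final output.

Fix an input. In each configuration, at most one regular move and at most $\sigma$ faulty moves can lead to a successful path. Hence $Z(x)\le1$ and $P\ge w$. A pair of size $s$ with $e$ edits has a path with at most $2s+e$ regular moves and at most $2e$ faulty ones. Therefore

$$\Lambda_P\le3L\log\frac1{1-\eta}+2\eta L\log\frac\sigma\eta=O\Big(\eta L\log\frac1\eta\Big),$$

and $\Lambda_P=0$ when $\eta=0$. Apply Corollary 1, and recall that the number of mistakes is at most $\Lambda$. □

**Corollary 3.** Let the pairs be drawn independently from any distribution on pairs of size at most $m$, with mean size $\bar s$. Let $T$ and $\varepsilon$ be as in Corollary 1, and choose $t$ uniformly from $\{1,\ldots,T\}$. For a fresh pair $(x,y)$ and every $P$ as in Lemma 1,

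$$\mathbb E\log\frac1{P_t(y\mid x)}\ \le\ \mathbb E\log\frac1{P(y\mid x)}+\varepsilon\bar s .$$

*Proof.* The hypothesis $P_t$ is independent of the $t$-th pair. So the left side equals $\mathbb E\Lambda/T$, and it suffices to take expectations in Corollary 1. □

## VI. OPTIMALITY OF THE RATE

We now show that efficient learners cannot improve on the rate $\log(nm)/\log T$. The transducers used below are binary and subsequential, and their examples are error-free. They write only at the end of the input, so the alignments are known.

The first bound rests on the usual conjecture on sparse parities with noise (see [22], [23]), in the following form. A related conjecture is used in [14].

*Hypothesis.* There is $\alpha\in(0,1/2)$ such that the following holds for every large enough constant $\ell$ and every constant $\eta\in(0,1/2)$. Let $g:\{0,1\}^d\to\{0,1\}$ be uniformly random. A sample consists of uniform $i_1,\ldots,i_\ell\in\{0,1\}^d$ and the bit $g(i_1)\oplus\cdots\oplus g(i_\ell)$, flipped with probability $\eta$. Every algorithm running in time $2^{O(d)}$ has advantage $o(1/d)$ in distinguishing $2^{\alpha\ell d}$ such samples from samples whose last bits are uniform.

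**Theorem 3.** Assume the Hypothesis. Fix a large enough $\ell$ and a learner whose running time is polynomial in $n$, $m$ and $T$. For every large even $d$, there are a subsequential transducer of size at most $n=8^d$ and an input distribution, with pairs of size at most $m=(\ell+2)d$, for which the following holds. After at most $T=\lfloor2^{\alpha\ell d}\rfloor-1$ random examples, the expected number of mistakes on a fresh pair is at least

$$d/5=\Omega\big(m\log(nm)/\log T\big).$$

The implied constant does not depend on $\ell$.

*Proof.* The greedy Gilbert-Varshamov construction gives, in time $2^{O(d)}$, a code $\mathrm{Enc}:\{0,1\}^{d/2}\to\{0,1\}^d$ of distance greater than $d/10$. Let $\mathrm{Dec}$ be nearest-codeword decoding. For $G:\{0,1\}^d\to\{0,1\}^d$, define on inputs of $\ell+1$ blocks of $d$ bits

$$f_G(i_1\cdots i_\ell\,z)=\mathrm{Dec}\big(G(i_1)\oplus\cdots\oplus G(i_\ell)\oplus z\big).$$

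A transducer for $f_G$ stores its position, the current block and the running sum. Its size is $O(\ell d\,4^d)$, which is at most $8^d$ for large $d$.

Let $\eta=2^{-20(\ell+1)}$. To draw an input, choose $i_1,\ldots,i_\ell$ and a message $y\in\{0,1\}^{d/2}$ uniformly, and put

$$b=G(i_1)\oplus\cdots\oplus G(i_\ell)\oplus e,\qquad z=b\oplus\mathrm{Enc}(y).$$

Here the bits of $e$ are independent and equal 1 with probability $\eta$. The weight of $e$ exceeds $d/20$ with probability at most $2^d\eta^{d/20}=2^{-\ell d}$. So, with probability $1-o(1)$, the message equals the value of $f_G$ in all the training pairs and in the fresh pair.

Let $G$ be uniformly random. The pairs labelled by their messages can be generated from the tuples $(i_1,\ldots,i_\ell,b)$ without knowing $G$. Replace the $d$ coordinates of $b$ by uniform bits, one coordinate at a time. The coordinates of $G$ are independent, so the Hypothesis and a hybrid argument show that the total distinguishing advantage is $o(1)$.

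When $b$ is uniform, the message of the fresh pair is independent of its input and of the training data. Each of its $d/2$ bits is then mispredicted with probability at least $1/2$. Checking the prediction at a random position is an efficient test. Hence the learner makes at least $(1/2-o(1))\,d/2$ expected mistakes on the true distribution as well. This holds on average over $G$, and therefore for some $G$. □

No hypothesis is needed for *statistical query* learners [24]. Such a learner chooses functions $\psi(x,y)$ with values in $[-1,1]$, and receives their expectations up to an adversarial error at most $\zeta$, the *tolerance*.

**Theorem 4.** Let $\ell\ge2$ and $B=2^{(\ell-1)d/4}$. For a $d\times\ell d$ matrix $A$ over $\mathbb F_2$, the function $x\mapsto Ax$ has a subsequential transducer with at most $(\ell d+1)2^d$ states. Let $A$ and the inputs be uniform. A learner making at most $B-1$ queries of tolerance $\zeta=1/B$ can be answered so that, with probability at least $1-1/B$, its predictor makes at least $(1/2-\zeta)d$ expected mistakes per pair.

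*Proof.* The transducer stores its position and the partial sum of columns. For a fixed query, Fourier expansion gives

$$\mathbb E_x\,\psi(x,Ax)-\hat\psi(0,0)=\sum_{b\ne0}\hat\psi(A^{\mathsf T}b,\,b).$$

Here $\hat\psi(0,0)$ is the mean of $\psi$ for independent uniform $x$ and $y$. For $b\neq0$, the vector $A^{\mathsf T}b$ is uniform. By the Cauchy-Schwarz inequality and Parseval's identity, the right side has mean square at most $2^{d-\ell d}=B^{-4}$. It therefore exceeds $\zeta$ in absolute value with probability at most $B^{-2}$.

Fix the learner's random choices and consider the run in which every query is answered by $\hat\psi(0,0)$. Regard the fraction of output bits mispredicted by the resulting predictor as one more query. Its mean for independent $x$ and $y$ is at least $1/2$. With probability at least $1-1/B$, all these answers are within tolerance. □

With $\varepsilon$ of order $1/\ell$, the two theorems show that $n^{\Omega(1/\varepsilon)}$ resources are needed to reach $\varepsilon$ mistakes per symbol. They bound the excess loss as well, since the target has loss zero. Thus, when $m$ is polynomial in $n$, missing alignments, nondeterminism and recursion change only the constant in the exponent.

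## VII. LEARNING ENTIRE OUTPUTS OF TYPICAL TRANSDUCERS

The transducers of Section VI reveal nothing while they compute. We now show that a little randomness in the outputs removes the obstacle, while the state graph remains adversarial. Random labels on an adversarial graph were studied in [7], for random walks with one observed label per step.

End every input with a marker #, so that all outputs lie on edges. Fix a deterministic graph with $n$ states. Choose the edge outputs $o(e)$ independently, subject to one condition: for some $\beta\in(0,1)$, every edge $e$ and every string $w$,

$$\Pr[o(e)\text{ is a prefix of }w]\le\beta,\qquad\Pr[o(e)\text{ is a suffix of }w]\le\beta.$$

Let $f$ be the resulting function.

*Example 3:* Outputs uniform on $\{\lambda,0,1\}$ give $\beta=2/3$. One may also take arbitrary outputs and replace each, with probability $\rho$, by a random bit. Then $\beta=1-\rho/2$.

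Fix an input distribution, independently of the outputs. In this section $m$ bounds $|x|+|f(x)|+4$ on its support. Call the distribution *$R$-simple* if, for every $x$ in its support, the path of $x\#$ visits no state twice and no factor of length $R$ occurs twice in $x\#$.

A graph is *leveled* if all paths from the initial state to any given state have the same length. On such a graph, *every* distribution becomes 1-simple when the learner tags each input symbol with its position.

The learner uses co-occurrence counts to select reliable rules, in the spirit of [25]. Let $\vdash$ be a start marker. A *rule* is a triple $(u,v,b)$ of two nonempty strings and a symbol $b\in Y\cup\{\dashv\}$. It *applies* to $(x,y)$ if $u$ is a factor of ${\vdash}x\#$ and $v$ is a factor of ${\vdash}y$. It *fails* if, in addition, some occurrence of $v$ in ${\vdash}y{\dashv}$ is followed by a symbol other than $b$. At most $\sigma m^4$ rules apply to a pair.

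Given $\delta\in(0,1)$, put

$$\gamma=\frac{\delta}{18\sigma m^4},\qquad H=\Big\lceil\frac3\gamma\ln\frac1\gamma\Big\rceil .$$

The learner *keeps* a rule if it applies to at least $H$ training pairs and fails on at most a fraction $2\gamma$ of them. To translate $x$, it starts from $\vdash$. It repeatedly appends the symbol $b$ of any kept rule whose $u$ is a factor of ${\vdash}x\#$ and whose $v$ is a suffix of the current output. It stops at $\dashv$, when no rule is available, or after $m$ steps.

**Theorem 5.** Let the distribution be $R$-simple, and let

$$K=\Big\lceil\frac{\log(9nm^2/(\gamma\delta))}{\log(1/\beta)}\Big\rceil,\qquad J=(R+1)K .$$

Let $S$ be the number of distinct factors of length at most $J+1$ in the strings $x\#$ of the support. After $T\ge3nSH/\delta$ examples, the learner translates a fresh input entirely correctly with probability at least $1-\delta$. The probability is over the edge outputs, the examples and the fresh input.

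*Proof.* The translation is correct if no kept rule fails on the fresh pair and each of its output symbols is supplied by a kept rule.

*Rules that fail.* Consider the probability that a rule fails, given that it applies. Suppose the rule applies to at least $H$ training pairs. By the Chernoff bounds, if this probability exceeds $4\gamma$, the rule is kept with probability at most $\gamma$. If it is at most $\gamma$, the rule is discarded with probability at most $\gamma$. The probabilities of applying sum to at most $\sigma m^4$ over all rules. So some kept rule fails on the fresh pair with probability at most $5\gamma\sigma m^4$.

*Canonical rules.* Let $e_1e_2\cdots$ be the path of an input, and regard $\dashv$ as written by its last edge. Let $b$ be a symbol written by $e_i$. Its *window* is $\pi=e_{\max(1,i-J)}\cdots e_i$. Its *canonical rule* is $(u,v,b)$, where $u$ is the input of $\pi$ and $v$ is the output of $\pi$ before this symbol.

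If $i\le J$, we put $\vdash$ in front of both $u$ and $v$, and the rule never fails. Otherwise, $\pi$ consists of a *head* of $RK$ edges, a *middle* of $K$ edges, and $e_i$. Fix such a window, and an input $x'$ in the support such that $x'\#$ contains $u$. This occurrence is unique. There are two cases, neither of which depends on the outputs.

(a) The path of $x'$ reads the last $K+1$ symbols of $u$ by the same edges as $\pi$. Call $x'$ *bad* if the output $z$ of the middle is empty or occurs twice in $f(x')$. If $x'$ is not bad, the position of any occurrence of $v$ is determined by that of $z$. That occurrence is followed by $b$, so no canonical rule of $\pi$ fails.

Suppose $z$ also occurs $j$ positions before the place where the middle writes it. Then $z$ is a prefix of $ww\cdots$, where $w$ consists of the $j$ symbols before that place. The string $w$ is independent of the outputs of the middle, because the path repeats no edge. Exposing those outputs from left to right bounds the probability by $\beta^K$. Later occurrences are treated symmetrically, and $z=\lambda$ has probability at most $\beta^K$. So $x'$ is bad with probability at most $3m\beta^K$.

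(b) Otherwise, call $x'$ *bad* if the output of the head is a factor of $f(x')$. If $x'$ is not bad, no canonical rule of $\pi$ applies to it.

Divide the head into $K$ groups of $R$ consecutive edges. Suppose a whole group lay on the path of $x'$. That path repeats no state, so it would traverse the group consecutively. By $R$-simplicity, it would do so at the corresponding place in the occurrence of $u$. Determinism would then give case (a). Thus each group contains an edge outside the path of $x'$. Condition on the outputs along that path, fix a starting position in $f(x')$, and expose the head from left to right. A union bound over positions shows that $x'$ is bad with probability at most $m\beta^K$.

*Unreliable windows.* Let $p(\pi)$ be the probability that the path of a random input contains $\pi$, and let $p(u)$ be the probability that the input contains $u$. Call $\pi$ *unreliable* if its bad inputs have total probability greater than $\gamma p(\pi)$. By Markov's inequality, this happens with probability at most

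$$\frac{3m\beta^K\,p(u)}{\gamma\,p(\pi)}.$$

Each string $u$ of length $J+1$ belongs to at most $n$ windows, and $\sum_up(u)\le m$. So the fresh input has an unreliable window with probability at most $3nm^2\beta^K/\gamma\le\delta/3$.

For a reliable window the middle output is nonempty, since otherwise every input whose path contains $\pi$ would be bad. Each of its canonical rules applies with probability at least $p(\pi)$. It therefore fails with conditional probability at most $\gamma$.

*Rare windows.* For every $p\in[0,1]$,

$$p\Pr[\mathrm{Bin}(T,p)<H]=\sum_{j<H}\frac{j+1}{T+1}\Pr[\mathrm{Bin}(T+1,p)=j+1]\le\frac H{T+1}.$$

There are at most $nS$ windows. Hence the fresh input has a window seen in fewer than $H$ training paths with probability at most $\delta/3$.

Finally, the fresh pair has at most $m$ canonical rules. The probability that one is discarded although its window is neither unreliable nor rare is at most $m\gamma$. The total probability of error is at most $5\gamma\sigma m^4+m\gamma+2\delta/3\le\delta$. □

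**Corollary 4.** Fix the alphabets and $\beta<1$. For every leveled graph and every input distribution, entire outputs are learnt with error probability at most $\delta$, using time and data polynomial in $n$, $m$ and $1/\delta$.

*Proof.* After tagging, $R=1$ and $S\le m\sigma^{2K+2}$, where $K=O(\log(nm/\delta))$. Tagging does not affect the bound on the number of rules that apply to a pair. □

## VIII. DISCUSSION AND CONCLUSION

With loss measured per symbol, a single algorithm meets the requests made in [1]. It is incremental and stochastic, it needs no selected examples, and it performs as if it knew the best finite-state error model. Its rate is the best available to an efficient learner, in the senses of Section VI. Section VII shows one way in which string outputs make learning easier than classification: they can expose states that a final label would hide.

The results have limitations. The hypothesis is a large table of counts rather than a small transducer. The constants have not been optimized, and we report no experiments. On the other hand, Theorem 1 charges only for phrases that are actually new. A restricted task with few distinct phrases therefore permits longer phrases, and a better rate, than the worst case.

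Two questions remain open. The lower bounds do not show that the term $\log m$ is necessary when the pairs are much longer than any polynomial in the number of states. Also, Theorem 5 excludes paths that revisit states. For such paths the local context no longer locates the current input position, and some explicit learning of alignments may be required.
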